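# Learning Moded Horn Expressions: A Dichotomy

Claude

*Autonomous unpublished manuscript*

The paper asks for which mode declarations recursive Horn expressions can be learned from entailment in time polynomial in the number of variables per clause. Expressions are function-free and of bounded arity, and only background atoms introduce new variables. If the defined predicates are unary and each background predicate has one mode, a polynomial time algorithm is given that uses only membership and equivalence queries. Suppose instead that some background predicate has two modes with nested or disjoint inputs, or that binary predicates may be defined and some mode has an output. Then there is no polynomial time algorithm whose hypotheses are Horn expressions with polynomially many variables per clause. Assuming pseudorandom functions in NC¹, there is none with efficiently evaluable hypotheses of any kind. This classifies every declaration whose background predicates are at most binary. In particular, both lower bounds hold for tree-shaped clauses with unary consequents over a single relation that may be traversed in both directions.

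*Key Words:* Computational learning theory, Inductive logic programming, Horn expressions, mode declarations, queries

## 1. INTRODUCTION

This paper is about the cost of recursion when a first order Horn expression is learned from entailment. In this model, due to Frazier and Pitt [9], the learner may ask whether the unknown expression entails a clause and whether it is equivalent to a hypothesis. Arias and Khardon [3] showed that all closed Horn expressions can be learned in this way, at a cost exponential in the number k of variables per clause. They observed that algorithms for acyclic expressions [4, 14] avoid this cost with the help of an extra type of query, and asked whether it can be avoided without one.

Polynomial dependence on k is known for non-recursive definitions [6]. Konev, Lutz, Ozaki and Wolter [12] obtained it for recursive clauses with unary consequents whose antecedents are trees directed away from the root. They left open the extension with inverse roles, in which an edge may be followed either way. Systems for Inductive Logic Programming express restrictions of this kind by *mode declarations*, which say which arguments of an atom must already be bound when the atom is used. It is therefore natural to ask which declarations admit efficient learning.

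We answer this question for function-free expressions in which recursive atoms introduce no variables and background predicates are at most binary. Leaving aside declarations under which no variable can be introduced at all, learning is possible in polynomial time exactly when the consequents are unary and no background predicate has two modes. Here hypotheses are Horn expressions with polynomially many variables per clause. If pseudorandom functions exist in NC¹, the negative half also holds for every efficiently evaluable representation of hypotheses. In these senses the questions of [3] and [12] both have negative answers. Our theorems also cover background predicates of higher arity, except for one case described in Section 6.

The algorithm rests on the fact that, with one mode per predicate, a counterexample can be unfolded until the recursion between its elements is well founded. The lower bound uses a target with a single unknown clause, which contains a random password. Whenever a query might reveal part of the password, the known clauses rebuild a standard example inside the query. The unknown clause then fires on that example whatever the password is, and the answer reveals nothing.

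Section 2 defines declarations and the learning model. Section 3 presents the algorithm, which is analysed in Section 4. Section 5 proves the lower bounds and the dichotomy. Section 6 compares the results with earlier work and states what remains open.

## 2. PRELIMINARIES

All clauses are function-free and definite, and a Horn expression is a conjunction of clauses. A finite interpretation can serve as an antecedent, by reading its elements as variables and listing its true atoms. A *homomorphism* is a map between interpretations that preserves true atoms. A *match* of a clause is a homomorphism from its antecedent, defined on all variables of the clause.

The *T-closure* of an interpretation A is the least model of T that has the same domain and contains A. Taking the domain to be the variables of A → b, we have T ⊨ A → b if and only if b belongs to the T-closure of A.

### 2.1. Declarations

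A *declaration* Δ consists of an integer h ≥ 1 and a finite set of background predicates, called *link predicates*, each with a set of modes. A *mode* is a nonempty set of argument positions, called *inputs*. The remaining positions are *outputs*. The signature contains the link predicates and any finite number s of *defined predicates*, of arities between 1 and h. The next definition follows Cohen's treatment of modes and closed recursion [7].

**Definition 2.1.** In an ordered antecedent, a variable is *old* at an atom if it occurs in the consequent or in an earlier atom, and *new* otherwise. A clause *conforms* to Δ if its consequent has a defined predicate and its antecedent can be ordered so that:

- in each link atom, the positions holding old variables form a mode of its predicate;
- in each atom with a defined predicate, all variables are old.

A new variable may be repeated within an atom. The class of Horn expressions whose clauses conform to Δ is denoted H(Δ).

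Link atoms are never derived, and every variable of a conforming clause occurs in its consequent or in a link atom. Working backwards from b, we see that a minimal derivation of A → b uses only terms of A → b. Thus H(Δ) is closed in the sense of [3].

**Definition 2.2.** A declaration is *one-way* if no mode has an output, or if h = 1 and each link predicate has at most one mode. It is *two-way* if some link predicate has two distinct modes that are nested or disjoint, or if h ≥ 2 and some mode has an output.

Two distinct nonempty subsets of {1, 2} are nested or disjoint. Hence every declaration whose link predicates are at most binary is either one-way or two-way.

**Example 2.1.** Let h = 1, let *part* have the mode {1} and let *touches* have the mode {1, 2}. This declaration is one-way, and the clause

part(x, y) ∧ part(x, z) ∧ touches(y, z) ∧ hot(y) ∧ faulty(z) → faulty(x)

conforms to it. Giving *part* the further mode {2} admits part(y, x) ∧ hot(y) → hot(x), and makes the declaration two-way.

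### 2.2. The Learning Model

The declaration is fixed, the signature is given to the learner, and the target T belongs to H(Δ). A membership query EntMQ(C) asks whether T ⊨ C. An equivalence query EntEQ(H) returns "Yes", or a clause entailed by exactly one of T and H. Queries and counterexamples need not conform to Δ. Algorithms are deterministic and stop when EntEQ returns "Yes".

The size of the target includes that of the signature. An algorithm runs in *polynomial time* if, at every moment, the time used is polynomial in the size of the target and of the largest counterexample received so far.

**Definition 2.3.** H(Δ) is *polynomially learnable* if some polynomial time algorithm identifies it using as hypotheses Horn expressions over the signature, with a number of variables per clause polynomial in the size of the target.

The last requirement, which the algorithm of [3] meets, prevents a learner from enlarging its own time allowance by proposing huge incorrect clauses. Theorem 5.2 treats a second model, in which a hypothesis is any description from which the classification of a clause can be computed in polynomial time.

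## 3. THE ALGORITHM

In Sections 3 and 4 we assume that h = 1 and that each link predicate has exactly one mode. (A predicate without a mode can be given one.) The target has m clauses, each with at most k variables. The defined predicates true of an element are its *labels*.

### 3.1. Rooted examples

A *rooted example* E is a finite interpretation with a distinguished element, the root, such that the root occurs in no output position and E without its root is a model of T. We write lab(E) for the labels of the root. We write cl(E) for the set of predicates P with T ⊨ E → P(root), which is computed with s membership queries. The example is *active* if cl(E) ≠ lab(E).

To *minimise* an active example, we go through its link atoms and non-root elements, and delete each one whose deletion leaves the example active. An element is deleted together with the atoms that contain it.

The *product* J × E of two rooted examples has the pair of roots as its root, and all pairs of non-root elements as its other elements. An atom is true in it if both of its projections are true.

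### 3.2. Unfolding

Let A be a finite interpretation and let L ≥ 1. The *unfolding* U_L(A) has the following elements:

- (v, ∗, 0), for each element v of A;
- (v, α, ℓ), for each link atom α of A, each v in an output position of α, and each 1 ≤ ℓ ≤ L.

Such an element *lies over* v and has the labels of v. Its last component is its *level*. A link atom lying over α is true if all its outputs have the form (v, α, ℓ) for one ℓ that exceeds the levels of all its inputs. There is no condition if α has no outputs. No other link atom is true.

For a rooted example E, let E^L be the part of U_L(E) consisting of (root, ∗, 0), which is its root, and all elements of positive level.

**Algorithm 1** (The Procedure Reduce(E), for active E).

1. Minimise E.
2. Find the least L such that E^L is active, and minimise E^L to obtain N.
3. If N has as many elements as E, return N. Otherwise set E to N and go to 2.

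### 3.3. The learning algorithm

The algorithm keeps a sequence S of active examples. Its hypothesis H consists of the clauses J → P(root) for J ∈ S and P ∈ cl(J) ∖ lab(J). Hence T ⊨ H, and every counterexample has the form A → P(a) and is entailed by T.

**Algorithm 2** (The Procedure Process(E)).

1. If E is not active, return.
2. For each J ∈ S, in order, such that J × E is active:
   - (a) Set N to Reduce(J × E).
   - (b) If the projection from N to J is not an isomorphism, replace J by N and return.
   - (c) If cl(J) ⊈ lab(E), add cl(J) to lab(E) and go to 1.
3. Append Reduce(E) to S.

**Algorithm 3** (The Learning Algorithm).

1. Set S to the empty sequence.
2. Call EntEQ(H). If the answer is "Yes", return H. Otherwise let A → P(a) be the counterexample.
3. Find the least L such that T ⊨ U_L(A) → P((a, ∗, 0)). Set U to U_L(A), and compute its T-closure with membership queries.
4. For each element v of U:
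   - (a) Let E_v consist of the root v with its labels in U, the elements of higher level with their labels in the closure, and the link atoms of U among these elements.
   - (b) Call Process(E_v). If S has changed, go to 2.

The algorithm never evaluates its hypothesis. This matters because matching a conforming clause can be NP-hard. Step 2(c) of Algorithm 2 applies a hypothesis clause only when a match has been found as a by-product.

## 4. PROOF OF CORRECTNESS

We show that S never has more than m members, that each can be replaced only polynomially often, and that every counterexample changes S.

### 4.1. Properties of rooted examples

We use two facts about models. First, products of models of T are models of T. Second, suppose that a homomorphism leads from N to a model of T and that each element of N has exactly the labels of its image. Then N is a model of T, because consequents are unary.

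These facts show that deletions, J × E, E^L and E_v all yield rooted examples. In E_v the root is not an output because no element has a lower level. Adding labels to the root also preserves the definition.

**Definition 4.1.** A rooted example *covers* a clause of T if some match sends the variable of the consequent to the root. It *violates* the clause if, in addition, the predicate of the consequent is not a label of the root.

**Lemma 4.1.**

1. *A rooted example is active if and only if it violates a clause of T. If it is not active, it is a model of T.*
2. *J × E covers a clause if and only if both factors do. It violates the clause if and only if both factors cover it and at least one violates it.*

*Proof.* Every variable other than that of the consequent occurs in an output position, so no match sends it to the root. A match that avoids the root lies in a model of T. Hence an example that violates no clause is a model, and is not active. An example that violates a clause is clearly active. For the second part, two covering matches pair up to a match in J × E by the first observation. Conversely, a match in the product projects to both factors. Finally, lab(J × E) = lab(J) ∩ lab(E). ∎

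**Lemma 4.2.** *Consider a match in A of the link atoms of a target clause that sends the variable of the consequent to v. Let v′ lie over v and have level ℓ ≤ L − k. Then the match lifts to U_L(A), with that variable sent to v′ and with all levels at most ℓ + k.*

*Proof.* Take the atoms in a conforming order. The inputs of the next atom have been lifted, and its outputs are new. If its image in A is α, lift the outputs to elements tagged α whose level is one more than the greatest input level. Fewer than k atoms have outputs. ∎

**Lemma 4.3.** *Let J be a minimised example.*

1. *Every match by which J violates a clause is onto the elements and link atoms of J. In particular, J has at most k elements.*
2. *If N is active and lab(N) = lab(J), then every root-preserving homomorphism from N to J is onto the elements and link atoms of J.*

*Proof.* Anything outside the image of the match would have been deleted during minimisation. For the second part, compose a violating match in N with the homomorphism and apply the first part. ∎

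**Lemma 4.4.** *Reduce(E) takes polynomial time. It returns a minimised example N with lab(N) = lab(E) and a root-preserving homomorphism to E. The clauses N → P(root) conform to Δ.*

*Proof.* By Lemma 4.2 a violation in E lifts to E^k, so L ≤ k in step 2. By Lemma 4.3 the projection from N is onto, and the number of elements never exceeds k. Hence there are at most k rounds. No round changes the labels of the root.

In the last round the projection is a bijection on elements, so at most one link atom of N lies over each α. By Lemma 4.3 every non-root element of N is an output of some atom, and its tag shows that this atom is unique. Order the atoms that have outputs by the level of their outputs, and put all other atoms last. In this order all inputs are old and all outputs are new. ∎

### 4.2. Properties of the sequence S

**Lemma 4.5.** *Write S = [J₁, J₂, …]. If i < j, then J_i covers no clause that J_j violates. Consequently S has at most m members.*

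*Proof.* We first claim that if step 2 of Algorithm 2 passes over J without acting, then J covers no clause that E violates. Otherwise J × E is active by Lemma 4.1, and the predicate of the consequent lies in cl(J) ∖ lab(E). So step 2(b) or 2(c) would act.

We now argue by induction on the changes to S. If Reduce(E) is appended, every clause it violates is violated by E, and the claim applies.

Suppose that J_j is replaced by N. A clause violated by N is violated by J_j × E, and hence by J_j or by E. No earlier member covers it, by induction in the first case and by the claim in the second. A clause covered by N is covered by J_j, so no later member violates it.

Every member of S violates some clause, and therefore covers it. It follows that distinct members violate distinct clauses. ∎

**Lemma 4.6.** *Each position of S is replaced at most (s + 1)k(sk + 1) times.*

*Proof.* Let N replace J. Then lab(N) ⊆ lab(J). If equality holds, Lemma 4.3 shows that N has at least as many elements as J. If these numbers are equal too, the projection is a bijection on elements and link atoms. As it is not an isomorphism, N then has fewer labels in total. The three quantities just compared take at most s + 1, k and sk + 1 values, and each replacement advances them lexicographically. ∎

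**Lemma 4.7.** *If the counterexample has e variables, then L ≤ ske in step 3 of Algorithm 3, and step 4 changes S.*

*Proof.* Forward chaining on A ends within se rounds. By induction on i and Lemma 4.2, a label derived for v by round i is derived in U_L(A) for every element over v of level at most L − ik. This gives the bound on L.

Suppose that no call of Process changes S. When step 2(c) is executed, the isomorphism from J to N followed by the projection to E matches J in E. So the labels added there follow from E by H. The call ends with an inactive example, which is a model of T. Therefore H derives all of cl(E_v) from E_v.

A match in U that sends the variable of the consequent to v sends all other variables to higher levels. Hence cl(E_v) is the set of labels of v in the T-closure of U. By downward induction on levels, H derives that whole closure from U. In particular H ⊨ U → P((a, ∗, 0)). Projecting to A gives H ⊨ A → P(a), a contradiction. ∎

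### 4.3. Deriving the complexity bounds

Arities are fixed, so all unfoldings and products have polynomial size. A call of Process returns to its first step at most s times. Lemmas 4.4–4.7 now give our first main result.

**Theorem 4.1.** *Let h = 1 and let each link predicate have at most one mode. Then Algorithm 3 identifies every expression in H(Δ) in polynomial time, with O(ms²k²) equivalence queries. Its hypothesis clauses conform to Δ and have at most k variables.*

## 5. TWO-WAY DECLARATIONS

### 5.1. Brief description of the proof

Given a Boolean formula f on n bits, we construct known clauses T₀, a clause K_ρ that depends on f and on a random password ρ, and a *standard example* Q_x for each x ∈ {0,1}ⁿ. The target T_ρ = T₀ ∧ K_ρ entails Q_x exactly when f(x) = 1. We then show that any query of moderate size is answered, with high probability, as if T₀ and these standard examples were the whole target.

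The antecedent of K_ρ contains *locks*, a copy of f, and many *rooms*. Unless the password has been guessed, a match of the locks leaves few possibilities for x. One room isolates a single possibility, and T₀ turns that room into the antecedent of Q_x.

In Sections 5.2–5.5, a link predicate R has two nested or disjoint modes and all defined predicates are unary. Section 5.6 treats the remaining case.

### 5.2. Arrows

Write the two modes as I and I′, or as I and I ∪ I′, where I and I′ are disjoint and nonempty. Let R′(a, b) be the R-atom with a in the positions I, with b in the positions I′, and with fresh variables elsewhere. Let Link(a, b) be R′(a, b) in the disjoint case and R′(a, b) ∧ R′(b, a) in the nested case. In both cases Link(a, b) conforms whenever one of a, b is old and the other is new.

With four defined predicates L₀, …, L₃ we introduce the abbreviations

w ⇝ w′ := L₀(w) ∧ Link(w, a₁) ∧ L₁(a₁) ∧ Link(a₂, a₁) ∧ L₂(a₂) ∧ Link(a₂, a₃) ∧ L₃(a₃) ∧ Link(w′, a₃) ∧ L₀(w′),

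Loop(w) := L₀(w) ∧ Link(w, a₁) ∧ L₁(a₁) ∧ L₃(a₁) ∧ Link(a₂, a₁) ∧ L₂(a₂).

Each use has its own auxiliary variables, which are read existentially when we say that it holds. An arrow conforms when entered from either end, and Loop(w) conforms when w is old. Taking a₃ = a₁ shows that Loop(w) implies w ⇝ w.

Fix d ≥ 1 with d = O(log n). Let D consist of the binary strings of length at most d and one more node o. We write r for the empty string. Let G be the directed graph on D ∪ {⊤} with the edges

r → r,  r → o,  o → ⊤,  ⊤ → ⊤,  and τ → τb for |τ| < d and b ∈ {0,1}.

Every c ∈ D has a unique predecessor pred(c), which lies in D ∖ {o}.

We turn G into an interpretation by adding a separate copy of Loop for each of its two loops, and a separate copy of the arrow for each other edge. The added elements are called *auxiliary*. An element labelled L₂ is linked only to the elements labelled L₁ or L₃ in its own copy, and each of those is linked to just one element labelled L₀. Hence ⇝ holds exactly on the edges of G.

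### 5.3. Conditions

Let F be a field of prime order q, where 2n³ < q ≤ 4n³. For α ∈ F, define a hash function on binary strings by letting h_α be 0 on the empty string and setting h_α(yb) = α·h_α(y) + b. Two distinct strings of the same length, at most n, have equal hashes for fewer than n values of α.

The *features* are the functions φ_{i,α}(x) = h_α(x₁…x_i) for 0 ≤ i ≤ n and α ∈ F. Let Φ be the set of features. Note that φ_{i,0}(x) = x_i for i ≥ 1.

An *equation* is a statement φ = β that is true of some x ∈ {0,1}ⁿ. A *condition* is a set of at most five equations that are together true of some x. We identify an equation η with the condition {η}. There are polynomially many conditions. They can be recognised in polynomial time by scanning the n positions while recording the reachable tuples of at most five hash values.

A nonempty family 𝓕 of conditions is *consistent* if it is closed under subsets, and each member with at most four equations extends within 𝓕 to one that assigns a value to any given feature. An equation η ∈ 𝓕 *fixes* a string y of length i if, for all l ≤ i and all γ, δ ∈ F,

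{η, φ_{l,γ} = δ} ∈ 𝓕 implies δ = h_γ(y₁…y_l).

**Lemma 5.1.** *Let 𝓕 be consistent and contain at most n equations for each feature. Then some equation φ_{n,α} = β in 𝓕 fixes a string of length n.*

*Proof.* We show by induction on i that there is an α such that every equation for φ_{i,α} in 𝓕 fixes a string of length i. This suffices, since 𝓕 contains an equation for every feature. The case i = 0 is immediate.

Let α work for i. Choose one fixed string for each equation for φ_{i,α} in 𝓕, and let W be the set of one-bit extensions of these strings. Then |W| ≤ 2n. Since q > 2n³, some h_{α′} is injective on W.

Let η′ ∈ 𝓕 be the equation φ_{i+1,α′} = β′. Consider any {η′, φ_{l,γ} = δ} ∈ 𝓕 with l ≤ i + 1. Extend it to a condition κ ∈ 𝓕 that also assigns φ_{i,α}, φ_{i,α′} and φ_{i,γ}. Let y be the string chosen for the equation that κ has for φ_{i,α}. Then κ gives φ_{i,α′} the value h_{α′}(y) and φ_{i,γ} the value h_γ(y). If l ≤ i, we also have δ = h_γ(y₁…y_l).

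Let b be bit i + 1 of a string that satisfies κ. The recurrence for the hashes gives β′ = h_{α′}(yb), and gives δ = h_γ(yb) if l = i + 1. Now yb is the only member of W with hash β′, so it depends on η′ alone. Thus η′ fixes yb. ∎

### 5.4. The target expressions

For each condition κ and each c ∈ D there is a defined predicate N[κ, c]. The intended meaning of N[κ, c](w) is that w is not the node c or x does not satisfy κ.

Accordingly, let M_x be the interpretation built from G in which N[κ, c] holds at every node, except that it fails at c when x satisfies κ. All these predicates hold at ⊤, and none holds at an auxiliary element.

The expression T₀ consists of the following clauses, for all κ and all c ∈ D.

- **(C1)** N[κ, c](w) → N[κ′, c](w), for each condition κ′ ⊇ κ.
- **(C2)** ⋀_{κ′} N[κ′, c](w) → N[κ, c](w), for |κ| ≤ 4 and each feature φ not assigned by κ. Here κ′ ranges over the conditions κ ∪ {φ = β}.
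- **(C3)** w ⇝ w′ ∧ ⋀_{c′} N[κ, c′](w′) → N[κ, c](w), for c ≠ o. Here c′ ranges over the successors of c.
- **(C4)** w ⇝ w′ ∧ N[κ, pred(c)](w) → N[κ, c](w′).

We say that (κ, c) is *open* at an element w if N[κ, c](w) is false. We use the clauses in contrapositive form. By (C1) and (C2), the condition of an open pair can be restricted, and can be extended to a further feature. By (C3) an open pair moves forwards along an arrow to some successor node, and by (C4) it moves backwards to the predecessor. In particular, in a model of T₀ the family

𝓕_u = {κ : (κ, r) is open at u}

is consistent whenever it is nonempty.

For D′ ⊆ D, let In[D′](w) be the conjunction of N[∅, c](w) over c ∈ D ∖ D′. In a model of T₀ it ensures that every pair open at w has its node in D′. We write In[c] for In[{c}].

**Rooms and standard examples.** Room(v) has a variable w_c for each node c of G, with w_r = v. It contains Loop(w_r), Loop(w_⊤), an arrow w_c ⇝ w_{c′} for each other edge c → c′, and In[c](w_c) for each c ∈ D. Let Tag_x(v) be the conjunction of N[η, r](v) over all equations η that are false of x. The standard example is

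Q_x := Room(v) ∧ Tag_x(v) → N[∅, r](v).

**The formula.** By repeating subformulas, any formula of depth at most d over binary ∧, binary ∨ and literals can be written as

f = ⋀_{σ₁} ⋁_{τ₁} … ⋀_{σ_d} ⋁_{τ_d} λ_{σ,τ},

where σ_i and τ_i range over {0,1} and each λ_{σ,τ} is a literal. For |σ| = |τ| ≤ d, let f_{σ,τ} be the corresponding subformula.

Prog(u) has a variable z_σ for each |σ| ≤ d, with z_r = u. For |σ| < d and each bit b, it contains z_σ ⇝ z_{σb} and In[{0,1}^{|σ|+1}](z_{σb}). If λ_{σ,τ} is the literal "x_i = b", it contains N[φ_{i,0} = 1−b, τ](z_σ).

**The unknown clause.** A password is a function ρ: F → {0,1}. The clause K_ρ has the consequent N[∅, r](u). Its antecedent has three parts, which share only the variable u.

1. Prog(u).
2. For each feature φ, a *lock*. It consists of u ⇝ y_φ, of In[{0,1}](y_φ), and of N[φ = β, 1−ρ(β)](y_φ) for every equation φ = β. Here 0 and 1 are nodes of G.
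3. For each equation η of the form φ_{n,α} = β, the conjunction of u ⇝ p_η, p_η ⇝ v_η, Room(v_η) and a *switch*. The switch consists of In[{r, o}](p_η), of N[η, o](p_η), and of N[η′, r](p_η) for every other equation η′ for the same feature.

Let T_ρ = T₀ ∧ K_ρ. In each of its clauses the arrows form a tree, so T_ρ ∈ H(Δ). Its size is polynomial in n.

For any function g: {0,1}ⁿ → {0,1}, let T[g] be the conjunction of T₀ and of all Q_x with g(x) = 1. This expression does not depend on ρ.

### 5.5. Properties of the targets

**Lemma 5.2.** *Suppose that Prog(u) holds in a model of T₀, and that η fixes x ∈ {0,1}ⁿ in 𝓕_u. Then f(x) = 1.*

*Proof.* We show by downward induction on |σ| = |τ| that if (η, τ) is open at z_σ, then f_{σ,τ}(x) = 1.

Let |σ| = d and let λ_{σ,τ} be "x_i = b". By (C2), some pair (κ, τ) is open at z_σ where κ contains η and assigns φ_{i,0}. Repeated use of (C4) gives κ ∈ 𝓕_u, so the value assigned is x_i. The atom N[φ_{i,0} = 1−b, τ](z_σ) and (C1) exclude the value 1−b. Hence x_i = b.

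Let |σ| < d. For each bit b, (C3) and the In atoms give a bit b′ such that (η, τb′) is open at z_{σb}. By induction f_{σb,τb′}(x) = 1. Hence f_{σ,τ}(x) = 1.

The lemma follows because (η, r) is open at u. ∎

**Lemma 5.3.**

1. *M_x satisfies T₀ and every Q_y with y ≠ x, and falsifies Q_x.*
2. *For every ρ, T_ρ ⊨ Q_x if and only if f(x) = 1.*

*Proof.* The pairs open at a node c of M_x are the pairs (κ, c) such that x satisfies κ, and none is open at ⊤. This verifies (C1)–(C4) at the nodes. Their antecedents fail when w or w′ is auxiliary. A falsifying match of Q_y must send v to r. There Room holds, and Tag_y holds only for y = x. This proves the first part.

Suppose that f(x) = 0. A falsifying match of K_ρ in M_x would send u to r. Every equation true of x fixes x in 𝓕_r, so Lemma 5.2 would give f(x) = 1. Hence M_x is a model of T_ρ that falsifies Q_x.

Suppose that f(x) = 1. We first match K_ρ in M_x with u sent to r.

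- The variables z_σ follow true disjuncts of f.
- The variable y_φ is sent to the node ρ(φ(x)).
- If η is true of x, then p_η and v_η are sent to r, and each w_c in the room of v_η is sent to c.
- If η is false of x, then p_η is sent to o, and each w_c in the room of v_η is sent to ⊤.

Now let M be a model of T_ρ in which Room(v) ∧ Tag_x(v) holds, with witnesses w_c. The map c ↦ w_c preserves arrows and Loop. We claim that it also preserves the predicates N.

Let (κ, c′) be open at w_c, where c ∈ D. Then c′ = c by In[c]. Repeated use of (C4) shows that (κ, r) is open at v, so x satisfies κ by (C1) and Tag_x(v). Thus the pair is also open at c in M_x. If a pair (κ, c′) were open at w_⊤, then (C4) and In[o] would give pred(c′) = o, which is impossible. This proves the claim.

Composing the two maps matches K_ρ in M with u sent to v. Therefore N[∅, r](v) holds in M. ∎

The next lemma is the core of the argument.

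**Lemma 5.4.** *Let M be a model of T[f] with at most B elements, and let ρ be uniformly random. Then M falsifies K_ρ with probability at most |Φ|·B²·2⁻ⁿ.*

*Proof.* Call ρ *exposed* if there are elements u, y and a feature φ such that 𝓕_u contains more than n equations for φ, and the lock for φ holds of u and y.

Fix u, y and φ such that u ⇝ y and In[{0,1}](y) hold. For each equation φ = β in 𝓕_u, (C3) gives a node c(β) ∈ {0,1} such that (φ = β, c(β)) is open at y. This node can be chosen independently of ρ, and the lock can hold only if ρ(β) = c(β). A union bound shows that ρ is exposed with probability at most |Φ|·B²·2⁻ⁿ.

Suppose that ρ is not exposed and that some match falsifies K_ρ. We name elements after the variables sent to them. Since (∅, r) is open at u, the family 𝓕_u is consistent. All the locks hold, so it has at most n equations for each feature. By Lemma 5.1 some equation η for a feature φ_{n,α} fixes a string x ∈ {0,1}ⁿ. By Lemma 5.2 we have f(x) = 1, so Q_x is true in M. We show that it is false at v_η.

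The pair (η, r) is open at u. By (C3) and the switch it is open at p_η. By (C3) and In[r] it is open at v_η. Hence the consequent N[∅, r](v_η) is false, by (C1).

Room(v_η) holds, so it remains to check Tag_x(v_η). Let (θ, r) be open at v_η, where θ is an equation. Extend θ to a condition κ that assigns φ_{n,α}, with (κ, r) still open. By (C4) this pair is open at p_η, so the switch forces η ∈ κ. By (C4) again, κ ∈ 𝓕_u. Since η fixes x, the equation θ is true of x. Thus Tag_x(v_η) holds, a contradiction. ∎

**Lemma 5.5.** *Given an oracle for g, the T[g]-closure of a finite interpretation can be computed in time polynomial in n and the size of the interpretation.*

*Proof.* The clauses of T₀ have boundedly many variables, so forward chaining with them takes polynomial time. After it, consider each v at which (∅, r) is open. The family 𝓕_v contains an equation for every φ_{i,0}, and Tag_x(v) requires that equation to be true of x. This leaves at most one candidate x.

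Test Tag_x(v), test Room(v) by dynamic programming over its tree of arrows, and ask for g(x). If all three succeed, add N[∅, r](v). Repeat the whole procedure until no atom is added. ∎

### 5.6. Binary consequents

**Lemma 5.6.** *Let h ≥ 2 and let some mode have an output. Then there are T₀, K_ρ, Q_x and M_x of polynomial size, with T_ρ ∈ H(Δ), for which Lemmas 5.3–5.5 hold with B³ in place of B².*

*Proof.* Let Gen(t, w) be the link atom with t in the inputs of that mode and w in its outputs. Carry out the construction above with ⇝ a binary defined predicate and with Loop(w) the atom w ⇝ w. There are now no auxiliary elements, and the proofs of Lemmas 5.2–5.5 are unchanged. We obtain conforming clauses by a translation.

First add u₀ ⇝ u ∧ In[r](u) to the antecedent of K_ρ, where u₀ is fresh, and change its consequent to N[∅, r](u₀). Then, in every clause, replace each N[κ, c](w) by a binary atom N[κ, c](t, w), where t is fresh. Add Gen(t, w) for each variable w that is not in the consequent. The clauses of T_ρ now conform, since the Gen atoms can be placed first. In Q_x, which need not conform, add Gen(t, v) as well.

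Extend M_x by one element t₀, with Gen(t₀, w) for every node w, and give its N atoms the first argument t₀. Any match of a translated clause sends t to t₀ and the other variables to nodes. A falsifying match of the new K_ρ must send both u₀ and u to r. So the first part of Lemma 5.3, and the case f(x) = 0 of the second, carry over.

For an interpretation M and an element t, let M/t be the interpretation on {w : Gen(t, w)} that inherits ⇝ and reads N[κ, c](t, ·) as a unary predicate. If M satisfies the translated T₀, then each M/t satisfies the original T₀. Also, M satisfies the translated Q_x exactly when each M/t satisfies the original Q_x.

For the case f(x) = 1, the proof of Lemma 5.3 gives a match in M/t with u sent to v. We send u₀ to v as well, which is possible because v ⇝ v and In[r](v) hold.

For Lemma 5.4, suppose that the translated K_ρ is false at (t, u₀). By the translated (C3) and In[r](u), the pair (∅, r) is open at u in M/t. So M/t falsifies the original K_ρ, and we sum the probabilities over t.

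For Lemma 5.5, examine all pairs (t, v). ∎

### 5.7. Deriving the lower bounds

By Lemma 5.3 we have T_ρ ⊨ T[f]. If T[f] does not entail a clause with at most B variables, the T[f]-closure of its antecedent is a model of T[f] that falsifies it. Lemmas 5.4 and 5.6 therefore give the following.

**Corollary 5.1.** *Let Δ be two-way. For a fixed clause with at most B variables and a random ρ, the expressions T_ρ and T[f] disagree about the clause with probability at most |Φ|·B³·2⁻ⁿ.*

**Theorem 5.1.** *Let Δ be two-way and let n be large. There is a family of targets in H(Δ), of size polynomial in n and with O(n⁶) variables per clause, with the following property. Any algorithm that identifies them using Horn expressions over the signature can be forced to ask queries of total size greater than 2^{n/5}. Until then, each counterexample has size polynomial in n or is a clause of the hypothesis. In particular, H(Δ) is not polynomially learnable.*

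*Proof.* Take d = 1 and f = x₁ ∨ ¬x₁. The clause K_ρ then has (n + 1)q locks and at most q² rooms, each with a constant number of variables. Put B = 2^{n/5}. While the total size of the queries is at most B, we answer without reference to ρ.

Membership queries are answered according to T[f]. On EntEQ(H), we return a clause of H that T[f] does not entail, if there is one.

Otherwise, fix a forward chaining derivation from T[f] of each clause of H. Each use of a standard example adds a new atom with the predicate N[∅, r], so each derivation has at most B² such uses. Altogether at most B³ < 2ⁿ standard examples are used. Choose one, Q_y, that is not used. By Lemma 5.3, M_y satisfies T₀ and all those that are used. Hence M_y satisfies H and falsifies Q_y. We return Q_y, which every T_ρ entails.

By Corollary 5.1, some answer is wrong for a random T_ρ with probability at most |Φ|·B⁴·2⁻ⁿ = |Φ|·2^{−n/5}, which is less than 1. So there is a target for which all the answers are correct, and no equivalence query has yet been answered "Yes".

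An algorithm as in Definition 2.3 receives only counterexamples of size polynomial in n during this run. It therefore exceeds its time bound. ∎

A *pseudorandom function family in NC¹* is a distribution, for each n, on functions from {0,1}ⁿ to {0,1} that have formulas of depth O(log n). No probabilistic polynomial time oracle algorithm may distinguish it from a uniformly random function with non-negligible advantage. Such families exist under the decisional Diffie–Hellman assumption, and also if factoring Blum integers is hard [13].

**Theorem 5.2.** *Assume that a pseudorandom function family exists in NC¹, and let Δ be two-way. Then no polynomial time algorithm identifies H(Δ) using hypotheses that can be evaluated in polynomial time, whatever their representation.*

*Proof.* Suppose that there is such an algorithm. Let d bound the depth of the family. Let the polynomial p(n) bound the time of the algorithm on the targets T_ρ when all counterexamples are standard examples.

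Given an oracle g, run the algorithm for p(n) steps. Answer membership queries according to T[g], using Lemma 5.5. On an equivalence query, draw up to n independent random strings x, and compare g(x) with the verdict of the hypothesis on Q_x. At the first disagreement, return Q_x as the counterexample. If all n comparisons agree, stop and accept. If the run ends without acceptance, reject.

Let g be a member f of the family. The run does not depend on ρ. By Corollary 5.1 and Lemma 5.3, with all but negligible probability it is a legitimate run for a random T_ρ. In a legitimate run the algorithm reaches a correct hypothesis within p(n) steps, unless we have accepted earlier. In either case we accept.

Let g be uniformly random. Only polynomially many values of g are requested, so with all but negligible probability each drawn string is new. For a new string the comparison agrees with probability 1/2, independently of the past. So we accept with probability at most p(n)·2⁻ⁿ plus a negligible term. This contradicts pseudorandomness. ∎

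If no mode has an output, a conforming clause is constrained and has at most h variables. For such expressions, with k and the arity constant, the algorithm of [3, Corollary 4.10] runs in polynomial time and uses at most h variables per hypothesis clause. Together with Theorems 4.1 and 5.1, this gives the classification.

**Theorem 5.3** (Dichotomy). *Let the link predicates of Δ have arity at most two. Then H(Δ) is polynomially learnable, in the sense of Definition 2.3, if and only if no mode has an output, or h = 1 and each link predicate has at most one mode.*

## 6. CONCLUSIONS

The table places the results beside earlier ones. Arities are bounded throughout, and t is the number of terms per clause.

| Source | Class | Dependence on k |
|---|---|---|
| [3] | closed Horn expressions | t^{O(k)} |
| [4, 14] | acyclic expressions, with an extra query type | polynomial |
| [6] | non-recursive definitions | polynomial |
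| [12] | unary consequents, trees directed away from the root | polynomial |
| Theorem 4.1 | unary consequents, one mode per link predicate | polynomial |
| Theorem 5.1 | any two-way declaration, Horn hypotheses | at least 2^{Ω(k^{1/6})} |

Theorem 4.1 allows several inputs per atom and arbitrary background tests between variables, so its clauses can have unbounded treewidth. In contrast, take one binary link predicate with the modes {1} and {2}. All our hard targets and standard examples are then trees. In the language of description logic they are inclusions C ⊑ A, where A is a concept name and C is an ELI concept over one role. Hypotheses of this form can be evaluated in polynomial time. Under its assumption, Theorem 5.2 therefore shows that the polynomial time result of [12] does not extend to inverse roles.

The algorithm borrows several ideas. The ordered sequence of examples and the invariant of Lemma 4.5 come from the propositional algorithms [1, 9] and their first order versions [11, 3]. Products followed by minimisation are used in [6], and unfoldings of examples in [12, 5]. The new point is that a single mode per predicate confines all violations to the root, which lets these techniques work together.

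Earlier lower bounds concern other settings. Cohen [7] proved cryptographic hardness for recursive clauses without membership queries. Sending an unused room to ⊤ resembles his way of sending inactive recursive calls to an accepting configuration. The lower bounds for ontologies in [12, 10] use existential quantifiers in consequents. The idea of making membership queries useless is due to Angluin and Kharitonov [2], who used signature schemes. Here that part of the argument is unconditional and is carried out by the recursion of the target. Clauses (C1)–(C4) are the usual local consistency rules written in Datalog [8], and the features are standard polynomial fingerprints.

For higher arities one case is not decided. It arises when h = 1, some predicate has several modes, and any two modes of the same predicate overlap without being nested, as {1, 2} and {1, 3} do. Our lower bounds use a number of defined predicates that grows with n, and we do not claim that the exponent 1/6 is optimal. They also leave aside learners whose hypotheses neither satisfy Definition 2.3 nor can be evaluated efficiently. Finally, it would be interesting to extend the classification to typed declarations and to recursive atoms with outputs.
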